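# Intraday Settlements with Virtual Trading and Irreversible Commitments: Sharp Bounds on the Day-Ahead Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

Capponi, Iyengar, Yang and Bienstock (2025) find that virtual trading aligns day-ahead (DA) and expected real-time (RT) prices, but not quantities. We ask whether intraday settlements can repair this. We keep their cost-based conventional supplier, whose forward commitments cannot be undone, and treat renewable output as nonstrategic. We allow $n$ forward settlements, with public forecasts and perfect arbitrage. Under a no-ties condition, equilibrium prices are unique. The DA price is the least initial value of a nonnegative martingale whose running maximum reaches the realized marginal cost. Hence each added settlement weakly *lowers* the DA price, the DA schedule, and the expected bill of load. If forecast revisions are independent and marginal cost is increasing and log-concave in their sum, the DA price is at least $(1+1/n)^{-n}>1/e$ times expected marginal cost. Without these restrictions the factor is $1/(n+1)$. Both factors are sharp. We also treat commitments that are only partly sunk.

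**Keywords:** Virtual trading, intraday market, irreversible commitment, martingale inequality, market design

## 1. Introduction

U.S. wholesale electricity markets settle twice, a day ahead and in real time. Virtual traders take financial positions between the two settlements, and competition among them draws the DA price toward the expected RT price. Capponi et al. (2025) argue that this convergence leaves a gap in quantities: demand cleared a day ahead stays below expected demand.

One feature of their model is that commitments move in only one direction. Conventional supply reserved a day ahead is paid for whether or not it is needed. If demand falls short of the reservation, the RT price is zero. Otherwise the RT price is the marginal cost of serving demand.

Forecasts improve between the two settlements, so it is natural to reopen the market in between. *What do additional settlements do to the DA market, and how large can the effect be?*

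The mechanism is as follows. An upward forecast revision raises the intraday price and commits more generation, but a later downward revision releases none. Committed supply therefore follows the running maximum of the price. The RT price is a decreasing function of that maximum, and arbitrage makes each earlier price an expectation of the RT price. An equilibrium is thus a martingale whose terminal value depends on its own past maximum.

We solve this fixed point with $n$ forward settlements, public information, a supplier that offers at cost, and nonstrategic renewables. We assume that demand has no atoms at positive levels given the last forecast. Let $Y$ be the marginal cost of realized demand and $p_0$ the DA price. With fully sunk commitments, we find the following.

1. Equilibrium prices are unique, and $p_0$ is the least initial value of a nonnegative martingale that is certain to be at least $Y$ at some date (Theorem 1).

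2. Adding a settlement weakly lowers the DA price, the DA schedule, and the expected bill of the load-serving entity (LSE) (Proposition 2). With linear supply, the schedule can only move further below expected demand.

3. Suppose forecast revisions are independent and $Y$ is an increasing log-concave function of their sum. If $\alpha$ is the probability that committed supply covers demand, then
$$p_0\ \ge\ (1+\alpha/n)^{-n}\,\mathbb E[Y]\ >\ \mathbb E[Y]/e .$$
The worst-case factor $(1+1/n)^{-n}$ is sharp for every $n$ (Theorem 2). Lognormal forecasts approach $1/e$ as first the number of settlements and then the variance grow (Corollary 1).

4. For general forecasts and supply curves the sharp factor is $1/(n+1)$ (Proposition 4). For a given bounded atomless law of $Y$, the infimum of $p_0$ over all forecast processes and all $n$ is $\sup_y y\,\mathbb P(Y\ge y)$ (Proposition 5).

### 1.1 Literature Review

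The closest work is Capponi et al. (2025). We take from it the conventional supplier and the RT pricing rule. We take as our equilibrium concept the price alignment that it derives for infinitely many virtual traders. Tang et al. (2016), Mather et al. (2017) and You et al. (2019) study other equilibrium models of virtual bidding. Stevens et al. (2026) combine perfect virtual trading with truthful generators and sunk start-up costs to study side payments. All of these models have two settlements.

Markets with several rounds have been studied from other angles. In Allaz and Vila (1993), extra rounds lower prices by eroding sellers' market power. Ito and Reguant (2016) explain sequential price premia through market power and limited arbitrage. Neither force operates here. Rajagopal et al. (2013) and Nair et al. (2014) study irreversible procurement as forecasts improve, and the latter ask what an additional market does to procurement. Their prices are exogenous, whereas ours are determined by the commitments they induce. Table 1 summarizes the comparison.

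| Paper | More than two settlements | Endogenous prices | Random net demand | Sunk supply commitments |
|---|:-:|:-:|:-:|:-:|
| Allaz and Vila (1993) | ✓ | ✓ | ✗ | ✗ |
| Nair et al. (2014) | ✓ | ✗ | ✓ | ✓ |
| Capponi et al. (2025) | ✗ | ✓ | ✓ | ✓ |
| Stevens et al. (2026) | ✗ | ✓ | ✓ | ✓ |
| This paper | ✓ | ✓ | ✓ | ✓ |

*Table 1: Models of sequential markets.*

Our methods also have antecedents. Constructing an equilibrium from the running maximum of an index follows the idea of Bank and El Karoui (2004). El Karoui and Meziou (2008) use such indices to find an optimal martingale that dominates a floor at *every* date. Our martingale need only dominate a terminal variable at *some* date. For fully sunk commitments, the bound $1/(n+1)$ is elementary, and its extremal martingale is of the type in Dubins and Pitman (1980) and Hill and Kertz (1983). Its extension to partly sunk commitments uses the standard backward induction for martingale inequalities (see Beiglböck and Nutz 2014). We know of no earlier version of Theorem 2, in either the economic or the probabilistic literature.

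Section 2 gives institutional background and §3 sets up the model. Section 4 solves it, §5 studies the number of settlements, and §6 gives examples. Section 7 concludes. Proofs are in the appendix.

## 2. Institutional Details

European markets follow the DA auction with intraday auctions and continuous trading. Herrero et al. (2016) propose stronger intraday price signals for U.S. markets as well.

Our model reflects three features of U.S. practice. First, system operators know the costs of conventional units well, which is why Capponi et al. (2025) treat the conventional offer curve as known and binding. Second, committing a unit incurs costs that cannot be recovered. Third, virtual bids are close to flat near the clearing price, as Stevens et al. (2026) illustrate for PJM.

## 3. Model

We consider one delivery period. Markets clear at dates $0,1,\dots,n$, where $n\ge1$. Date $0$ is the DA market, date $n$ is the RT market, and the remaining dates are intraday markets. Public information is a filtration $(\mathcal F_k)$ with $\mathcal F_0$ trivial. Demand net of renewable output is an $\mathcal F_n$-measurable variable $D\ge0$.

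We write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$, $a\vee b=\max\{a,b\}$ and $\bar M_k=\max_{j\le k}M_j$. Empty maxima are zero, and relations between random variables hold almost surely.

The conventional supply function $C$ is continuous and vanishes on $[0,\underline p_c]$, where $\underline p_c\ge0$. Above $\underline p_c$ it is strictly increasing and unbounded. The marginal cost curve is $P(x)=\inf\{p\ge0:C(p)\ge x\}$. Set
$$Y=P(D),\qquad Y_k=\mathbb E_k[Y],$$
and assume $0<\mathbb E[Y]<\infty$. Then $D=C(Y)$, and $D\le C(m)$ if and only if $Y\le m$.

**Assumption 1 (No ties).** $\mathbb P(Y=h>0)=0$ for every $\mathcal F_{n-1}$-measurable $h$.

This holds when demand has an atomless distribution given the last forecast. We impose it throughout.

### 3.1 DA and Intraday Markets

At each date $k<n$, the supplier offers the part of its curve that is not yet committed. It sells to the LSE and to virtual traders, whose positions are settled at the RT price. If the clearing prices are $p_0,\dots,p_k$, total committed supply is
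$$x_k=C(\bar p_k).$$
We call $x_0$ the *DA schedule*. It equals the LSE's DA purchase plus net virtual demand.

### 3.2 RT Market

A fraction $\gamma\in(0,1]$ of each unit's marginal cost is sunk on commitment. Put $\theta=1-\gamma$. If $D>x_{n-1}$, an uncommitted unit sets the RT price at $Y$. If $D\le x_{n-1}$, there is a *surplus*, and the price is the avoidable cost $\theta Y$. Thus
$$p_n=\psi(\bar p_{n-1}),\qquad \psi(m):=Y\big(1-\gamma\mathbf 1\{Y\le m\}\big).\tag{1}$$
The rule of Capponi et al. (2025, §3.2 and the proof of Proposition 4) is the case $\gamma=1$.

### 3.3 Participants' Decision Problems and Equilibrium Definition

A virtual position $b$ taken at date $k$ earns $b(p_n-p_k)$. Traders may go long or short, so all expected profit is competed away exactly when $p_k=\mathbb E_k[p_n]$.

**Definition 1 (Aligned equilibrium).** An aligned equilibrium is a nonnegative martingale $(p_0,\dots,p_n)$ that satisfies (1).

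The LSE buys bounded quantities $q_k\ge0$ at the forward dates. With $q=\sum_{k<n}q_k$, its expected cost at these prices is
$$\mathbb E\Big[\sum_{k<n}q_kp_k+(D-q)^+p_n\Big]=\mathbb E[(D\vee q)\,p_n].\tag{2}$$
The minimum of (2) is the *bill* $\Pi^{\mathrm L}:=\mathbb E[Dp_n]$. We denote the probability of a surplus by $\alpha:=\mathbb P(D\le x_{n-1})$.

## 4. Equilibrium Analysis

We work backward, using the price that would prevail at date $k$ if nothing had yet been committed.

**Lemma 1 (Commitment index).** *There are unique $\mathcal F_k$-measurable variables $L_k\ge0$, $k<n$, such that*
$$L_k=\mathbb E_k[\psi(\Lambda_k)],\qquad \Lambda_k:=\max_{k\le j<n}L_j.\tag{3}$$

Call a supermartingale $(M_0,\dots,M_n)$ a *cover* of $Y$ if
$$\max_{0\le k\le n}M_k\ge Y\qquad\text{and}\qquad M_n\ge\theta Y.$$
When $\gamma=1$, the second condition says only that $M$ is nonnegative.

**Theorem 1 (Existence, uniqueness and minimality).** *There is a unique aligned equilibrium. It is given by $p_k=\mathbb E_k[\psi(\Lambda_0)]$ and satisfies $\bar p_k=\bar L_k$ for $k<n$. It is a cover of $Y$, and*
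$$p_0=L_0=\min\{M_0: M\text{ is a cover of }Y\}.\tag{4}$$

The equilibrium is a cover because the last unit needed must be bought at some date, at a price no lower than its cost. By (4), arbitrage selects the cheapest price process that does this. In particular, prices depend on demand and supply only through $Y$ and the filtration.

The equilibrium can be sustained when the LSE is strategic and traders are few. Suppose $D\le\overline D$, and consider the following game. At each forward date the LSE submits a quantity, with total purchases at most $\overline D$. Each of $N_V\ge3$ virtual traders submits a nonincreasing bid curve, which may have perfectly elastic segments. Bid quantities lie in $[-\bar b,\bar b]$, where $\bar b>\overline D$.

**Proposition 1 (Strategic support).** *This game has a Nash equilibrium with the prices of Theorem 1, in which the LSE's expected cost is $\Pi^{\mathrm L}$.*

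We do not claim that every Nash equilibrium of this game is aligned.

## 5. Impact of Additional Settlements on the DA Market

We first compare two markets that have the same demand and the same flow of information.

**Proposition 2 (Effect of adding settlements).** *Delete any set of intraday dates, and mark the resulting equilibrium with primes.*

*(i) $p_0\le p_0'$ and $x_0\le x_0'$.*

*(ii) $\Pi^{\mathrm L}\le(\Pi^{\mathrm L})'$.*

*(iii) If all intraday dates are deleted, then $p_0<p_0'$ if and only if $\mathbb P(p_0'<Y\le\Lambda_1)>0$.*

With linear marginal cost, $p_0'\le\mathbb E[Y]$ gives $x_0\le x_0'\le\mathbb E[D]$. Intraday settlements then cannot narrow the gap between the DA schedule and expected demand. By (iii), they widen it whenever they can create a surplus that would not otherwise occur.

Each settlement gives forecasts another chance to overshoot, so one might expect the DA price to erode without limit. For a standard class of forecasts, it does not.

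**Assumption 2.**

(i) $Y=g(Z_n)$, where $Z_k=Z_0+\xi_1+\dots+\xi_k$ and $Z_0$ is constant. The revisions $\xi_k$ are independent and generate the filtration, and $\xi_n$ is atomless.

(ii) The function $g:\mathbb R\to[0,\infty)$ is nondecreasing, log-concave, and strictly increasing where it is positive. If $\gamma<1$, then in addition $g(z)=\int_{-\infty}^zf(u)\,du$ for a log-concave function $f\ge0$.

Assumption 2 implies Assumption 1. For every $\gamma$, it covers $P(x)=\beta x^r$ with $r\ge1$, under both additive forecasts ($D=Z_n^+$) and multiplicative forecasts ($D=e^{Z_n}$) as in Heath and Jackson (1994). It also covers affine and exponential marginal cost when $D=Z_n>0$. The revisions need not be identically distributed or have log-concave laws.

**Theorem 2 (The $1/e$ bound).** *Under Assumption 2,*
$$\frac{p_0}{\mathbb E[Y]}\ \ge\ \Big(1+\frac{\gamma\alpha}{n}\Big)^{-n}\ \ge\ \Big(1+\frac{\gamma}{n}\Big)^{-n}\ >\ e^{-\gamma}.\tag{5}$$
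*For every $n$ and $\gamma$, the constant $(1+\gamma/n)^{-n}$ is the best possible, even with bounded demand and linear supply. If $\gamma=1$, then also $\Pi^{\mathrm L}\ge(1+1/n)^{-n}\,\mathbb E[DY]$.*

The proof assigns each surplus to the last date whose index is high enough to cause it. A date that is assigned the surplus with probability $\pi$ discounts the price by a factor of at most $1+\gamma\pi$. Because a surplus is assigned only once, these probabilities total $\alpha$ on average, however many dates there are. Log-concavity ensures that the total does not rise when scenarios are weighted by their cost.

In the exponential case, the first inequality in (5) is nearly an equality whenever forecasts fall only in small steps.

**Proposition 3 (Near equality).** *Let Assumption 2 hold with $g(z)=e^z$. Suppose that for some $\delta>0$,*
$$\mathbb P\Big(\min_{1\le k\le n}Y_k/Y_{k-1}<(1+\delta)^{-1}\Big)\le\delta .$$
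*Then $e^{-\gamma\alpha}\le p_0/\mathbb E[Y]\le e^{-\gamma(\alpha-3\delta)}$.*

For small $\delta$, the logarithmic DA discount is therefore approximately the sunk share of cost times the probability of a surplus. Let $\Phi$ denote the standard normal distribution function.

**Corollary 1 (Lognormal forecasts).** *Let Assumption 2 hold with $g(z)=e^z$ and i.i.d. Gaussian revisions of total variance $\sigma^2>0$. Let $\alpha_\sigma$ be the unique root of $a=\Phi(\sigma/2-\gamma a/\sigma)$. Then*
$$\frac{p_0}{\mathbb E[Y]}\ge1-\gamma\Phi(-\sigma/2)\quad\text{for }n=1,\qquad\qquad\limsup_{n\to\infty}\frac{p_0}{\mathbb E[Y]}\le e^{-\gamma\alpha_\sigma}.$$
*As $\sigma\to\infty$, the first bound tends to $1$ and the second to $e^{-\gamma}$.*

The next result shows that neither half of Assumption 2 can be dropped.

**Proposition 4 (General forecasts and supply curves).** *Under Assumption 1 alone,*
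$$\frac{p_0}{\mathbb E[Y]}\ \ge\ \frac1{1+\gamma+\dots+\gamma^n}.$$
*The constant is the best possible for linear supply with unrestricted forecasts. It is also the best possible for independent additive demand revisions with unrestricted convex marginal cost.*

For $n=1$, the two sharp constants agree. For $\gamma=1$ and large $n$, one tends to $1/e$ and the other to zero. Under independent revisions, the collapse in our example comes from a supply curve that steepens repeatedly near the top of the demand range.

Finally, we fix the distribution of demand and vary the way it is revealed.

**Proposition 5 (Floor for a given distribution).** *For every $n$ and every filtration satisfying Assumption 1,*
$$p_0\ \ge\ p_*:=\theta\,\mathbb E[Y]+\sup_{y\ge0}\mathbb E[\,y-\theta Y;\ Y\ge y\,].$$
*If $Y$ is atomless with essential supremum $\bar y<\infty$, then for each $n$ some such filtration gives $p_0\le p_*+\bar y/n$.*

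For $\gamma=1$, the floor is $\sup_y y\,\mathbb P(Y\ge y)$. This is the revenue of a monopolist who posts a price to a buyer with valuation $Y$.

## 6. Illustrations

Take $\gamma=1$ and $P(x)=x$, so that the DA price equals the DA schedule. These examples are not calibrated to market data.

**Uniform demand.** Let $D$ be uniform on $[0,1]$. With two settlements, $p_0=(1-p_0^2)/2$, so $x_0=\sqrt2-1\approx0.414$.

Now add one intraday market, held after participants learn whether $D\ge1/4$. The intraday price is $1/2$ if the answer is yes and $0$ otherwise. The DA schedule falls to $3/8$, and the bill falls from about $0.310$ to $7/24\approx0.292$. By Proposition 5, further settlements with suitable forecasts bring the schedule arbitrarily close to $1/4$, which is half of expected demand.

**Lognormal demand.** For $\sigma=1$, the two-settlement ratio $\ell=x_0/\mathbb E[D]$ solves $\ell=\Phi(1/2-\log\ell)$, so $\ell\approx0.775$. Here $\alpha_\sigma=1/2$, so the limiting ratio under frequent settlement is at most $e^{-1/2}\approx0.607$.

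For comparison, a monopsonist LSE with two settlements and no virtual traders minimizes $q^2+\mathbb E[(D-q)^+D]$. Its bid solves $2q=\mathbb E[D;D>q]$, so $q/\mathbb E[D]\to1/2$ as $\sigma\to\infty$. Since $1/e<1/2$, for large $\sigma$ frequent settlement with perfect arbitrage clears less supply a day ahead than this monopsonist would.

## 7. Conclusion

We have studied intraday settlements in a market with perfect arbitrage, cost-based offers and irreversible commitments. Each added settlement weakly lowers the DA price and schedule. With fully sunk commitments, independent revisions and log-concave marginal cost, the DA price stays above $1/e$ of expected marginal cost. Without such restrictions, no positive fraction is guaranteed uniformly in the number of settlements.

These results rely on a supplier that offers at cost on every date and so gives up the option to wait. They suggest that cost-based offer rules should be reviewed when intraday settlements are introduced. Strategic forward sales by conventional or renewable suppliers are outside our analysis.

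---

# Appendix

## A. Robustness with Respect to the RT Pricing Rule

Considering the events $\{Y\le\bar M_{n-1}\}$ and $\{Y>\bar M_{n-1}\}$ separately shows that a supermartingale is a cover if and only if
$$M_n\ge\psi(\bar M_{n-1}).\tag{6}$$
The proofs of Lemma 1, Theorem 1 and Proposition 2(i) use only (6) and three properties of $\psi$:

- It is nonnegative, jointly measurable, and nonincreasing in $m$.
- $\mathbb E[\psi(0)]<\infty$.
- It is almost surely continuous at any given $\mathcal F_{n-1}$-measurable point. For rule (1), this follows from Assumption 1.

With (6) as the definition of a cover, those three results therefore hold for every RT pricing rule with these properties. The remaining results use the specific form (1).

## B. Proofs

### Proof of Lemma 1

Suppose $L_{k+1},\dots,L_{n-1}$ have been constructed. For $\mathcal F_k$-measurable $h\ge0$, put
$$G_k(h)=\mathbb E_k[\psi(h\vee\Lambda_{k+1})].$$
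Equation (3) reads $L_k=G_k(L_k)$. Since $G_k(h)\le G_k(h')$ on $\{h\ge h'\}$, it has at most one solution.

Define $L_k=\inf\{r\in\mathbb Q_{\ge0}:r\ge G_k(r)\}$. This is $\mathcal F_k$-measurable, and it is finite because $G_k(r)\le\mathbb E_k[\psi(0)]$. Outside a null set, $r\ge G_k(r)$ for all rational $r>L_k$, and $r<G_k(r)$ for all rational $r\in[0,L_k)$.

Approximate $L_k$ strictly from above by rational-valued $\mathcal F_k$-measurable variables. The function $\psi$ is almost surely continuous at $L_k\vee\Lambda_{k+1}$, so dominated convergence gives $L_k\ge G_k(L_k)$. Approximation from below gives the reverse inequality on $\{L_k>0\}$. On $\{L_k=0\}$, the reverse inequality holds because $G_k\ge0$. ∎

### Proof of Theorem 1

We prove slightly more. Fix a constant $m\ge0$. In this proof only, include $m$ in every barred maximum, so that $\bar M_{-1}=m$. The theorem is the case $m=0$.

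For $\mathcal F_k$-measurable $h\ge0$, let $V_k(h)=\mathbb E_k[\psi(h\vee\Lambda_k)]$. Thus $V_n=\psi$, and $V_k(h)=G_k(h\vee L_k)$ for $k<n$. For $k<n$ it follows that
$$V_k(h)\le L_k,\quad\text{with equality on }\{h\le L_k\}.\tag{7}$$

*Existence.* Let $p_k=\mathbb E_k[\psi(m\vee\Lambda_0)]=V_k(\bar L_{k-1})$. By (7), $h\vee V_k(h)=h\vee L_k$. Forward induction gives $\bar p_k=\bar L_k$ for $k<n$. Hence $p_n=\psi(\bar p_{n-1})$, and $p_0=V_0(m)$.

*Minimality.* Let $M$ be a supermartingale satisfying (6). We show by backward induction that $M_k\ge V_k(\bar M_{k-1})$. The case $k=n$ is (6). If the claim holds at $k+1$, then
$$M_k\ge\mathbb E_k[V_{k+1}(\bar M_k)]=G_k(\bar M_k).$$
On $\{M_k\le L_k\}$ we have $\bar M_k\le\bar M_{k-1}\vee L_k$, so the right side is at least $V_k(\bar M_{k-1})$. On $\{M_k>L_k\}$ the claim follows from (7). Taking $k=0$ and using the existence part, we obtain
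$$V_0(m)=\min\{M_0:M\text{ a supermartingale},\ M_n\ge\psi(m\vee M_0\vee\dots\vee M_{n-1})\}.\tag{8}$$
Since $V_0(0)=L_0$, this proves (4).

*Uniqueness.* Let $M$ be an aligned equilibrium. We show by backward induction that $M_k=V_k(\bar M_{k-1})$. The case $k=n$ is (1). If the claim holds at $k+1$, then $M_k=G_k(\bar M_k)$.

On $\{\bar M_k<L_k\}$ this would give $M_k\ge G_k(L_k)=L_k$, a contradiction. So $\bar M_k\ge L_k$, and therefore $M_k\le L_k$. These two inequalities give $\bar M_k=\bar M_{k-1}\vee L_k$, which proves the claim. The recursion $M_k=V_k(\bar M_{k-1})$ determines $M$ from $\bar M_{-1}=m$. ∎

### Proof of Proposition 1

Let every trader bid as follows at date $k$, regardless of past play: buy $\bar b$ at prices below $p_k$, sell $\bar b$ at prices above $p_k$, and accept any intermediate quantity at $p_k$. Let the LSE buy nothing forward.

Since $p_k\le P(\overline D)$, the supplier offers at most $\overline D$ at prices up to $p_k$. Suppose one player deviates. Net virtual demand is still at least $\bar b$ below $p_k$ and at most $-\bar b$ above it. Because $\bar b>\overline D$, no price other than $p_k$ clears. The price $p_k$ does clear, since the conforming traders accept any total in $[-2\bar b,2\bar b]$.

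Unilateral deviations thus leave all prices unchanged. By the martingale property, every strategy of a trader earns zero in expectation. By (2), the LSE cannot pay less than $\Pi^{\mathrm L}$. ∎

When $\gamma=1$, the LSE may equally buy any $q_k\in[0,x_k-x_{k-1}]$, where $x_{-1}=0$. In that case $q>D$ forces $p_n=0$, so (2) still equals $\Pi^{\mathrm L}$.

### Proof of Proposition 2

The reduced market inherits Assumption 1. Fix $m\ge0$, and take the martingale that attains (8) in the reduced market. Extend it to the deleted dates by taking conditional expectations of its terminal value. Its maximum over forward dates can only rise, so it is feasible for (8) in the full market. Hence $V_0(m)\le V_0'(m)$. The case $m=0$ gives (i).

For (ii), note that $\psi(m\vee\Lambda_0)$ equals $\theta Y$ on $\{Y\le m\}$ and $p_n$ on $\{Y>m\}$. Therefore
$$V_0(m)=\theta\,\mathbb E[Y;Y\le m]+\mathbb E[p_n;Y>m].\tag{9}$$
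It follows that $\mathbb E[p_n;Y>m]\le\mathbb E[p_n';Y>m]$ for all $m$. Since $D=C(Y)$,
$$\Pi^{\mathrm L}=\int_0^\infty\mathbb E[p_n;Y>m]\,dC(m),\tag{10}$$
which proves (ii).

For (iii), $p_0'=\mathbb E[\psi(p_0')]$, while $p_0$ is the unique root of $p=\mathbb E[\psi(p\vee\Lambda_1)]$. The two agree if and only if
$$\mathbb E[\psi(p_0')-\psi(p_0'\vee\Lambda_1)]=\gamma\,\mathbb E[Y;\,p_0'<Y\le\Lambda_1]$$
vanishes. ∎

### Two lemmas for Theorem 2

**Lemma 2.** *Let Assumption 2(ii) hold, and let $g(z)>0$ and $h\ge0$. There are $a,b\ge0$ with $g(z+h)=ag(z)+b$ and*
$$g(u+h)\le ag(u)+b\quad\text{for all }u\ge z.$$
*If $\gamma<1$, the inequality holds for all $u\in\mathbb R$.*

*Proof.* If $\gamma=1$, take $a=g(z+h)/g(z)$ and $b=0$. The inequality follows from log-concavity of $g$.

If $\gamma<1$, the set $\{f>0\}$ is an interval. It contains points below $z$ because $g(z)>0$. It is unbounded above because $g$ is strictly increasing where positive. So $f(z)>0$, and we put $a=f(z+h)/f(z)$.

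By log-concavity of $f$, the difference $f(u+h)-af(u)$ is nonnegative for $u\le z$ and nonpositive for $u\ge z$. Hence $g(u+h)-ag(u)$ attains its maximum $b$ at $u=z$. This function tends to zero as $u\to-\infty$, so $b\ge0$. ∎

Under Assumption 2, we can restart the market at date $k$ from any state $w$, with no commitments. The restarted market is driven by the walk $Z_j^{k,w}=w+Z_j-Z_k$, $j\ge k$, and has marginal cost $g(Z_n^{k,w})$. This variable is integrable for some $w$ by Fubini's theorem. It is then integrable for all $w$, by monotonicity and Lemma 2. The restarted market also satisfies Assumption 1.

Let $\lambda_k(w)$ be its initial equilibrium price. By (4), $\lambda_k$ is nondecreasing and hence Borel. Independence and backward induction in (3) give $L_k=\lambda_k(Z_k)$, and likewise in each restarted market. For $k\le n$, define
$$\alpha_k(w)=\mathbb P\Big(g(Z_n^{k,w})\le\max_{k\le j<n}\lambda_j(Z_j^{k,w})\Big).$$

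**Lemma 3.** *Each function $\alpha_k$ is nonincreasing.*

*Proof.* We first show that for $j<n$, $h\ge0$ and all real $z,w$,
$$g(z)>0\ \text{ and }\ g(z)\ge\lambda_j(w)\quad\Longrightarrow\quad g(z+h)\ge\lambda_j(w+h).\tag{11}$$
Put $U=Z_n^{j,w}$. Add the constant $g(z)-\lambda_j(w)$ to the equilibrium of the market restarted at $(j,w)$. This gives a cover $M$ of $g(U)$ with initial value $g(z)$. With $a,b$ from Lemma 2, the martingale $M'=aM+b$ has initial value $g(z+h)$. It is a cover of $g(U+h)$, for three reasons:

- On $\{U\le z\}$, its initial value is already at least $g(U+h)$.
- On $\{U>z\}$, its maximum is at least $ag(U)+b\ge g(U+h)$.
- Its terminal value satisfies $M_n'\ge\theta(ag(U)+b)\ge\theta g(U+h)$. The last step is trivial if $\theta=0$ and follows from Lemma 2 otherwise.

Now (4) gives (11).

By Assumption 1, $1-\alpha_k(w)$ is the probability of the event
$$g(Z_n^{k,w})>0\quad\text{and}\quad g(Z_n^{k,w})\ge\lambda_j(Z_j^{k,w})\ \text{ for all }k\le j<n.$$
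Replacing $w$ by $w+h$ shifts the whole walk by $h$. By (11), this can only enlarge the event. ∎

### Proof of Theorem 2

**Step 1: a supermartingale.** Put $L_n=Y$ and $A_k=\{Y\le\Lambda_k\}$, recalling that $\Lambda_n=0$. Then $A_n\subseteq\dots\subseteq A_0$, and $\mathbb P(A_0)=\alpha$ by Theorem 1. For all $k\le n$,
$$L_k=\mathbb E_k[Y(1-\gamma\mathbf 1_{A_k})].$$
For $k<n$, let $B_k=A_k\setminus A_{k+1}$ and $\pi_k=\mathbb P(B_k\mid\mathcal F_k)$. On $B_k$ we have $L_{k+1}\le Y\le L_k$. Therefore
$$\mathbb E_k[L_{k+1}]=L_k+\gamma\,\mathbb E_k[Y\mathbf 1_{B_k}]\le(1+\gamma\pi_k)L_k.\tag{12}$$
So $L_k/\prod_{j<k}(1+\gamma\pi_j)$ is a supermartingale. With $T=\sum_{k<n}\pi_k$, the arithmetic–geometric mean inequality gives
$$p_0\ \ge\ \mathbb E\Big[Y\prod_{k<n}(1+\gamma\pi_k)^{-1}\Big]\ \ge\ \mathbb E\big[Y(1+\gamma T/n)^{-n}\big].\tag{13}$$

**Step 2: the cost-weighted mean of $T$.** Let $a_k=\mathbb P(A_k\mid\mathcal F_k)=\alpha_k(Z_k)$, so that $\pi_k=a_k-\mathbb E_k[a_{k+1}]$. Given $\mathcal F_k$, the forecast $Y_{k+1}$ is a nondecreasing function of $\xi_{k+1}$. By Lemma 3, $a_{k+1}$ is a nonincreasing function of $\xi_{k+1}$. Chebyshev's association inequality gives $\mathbb E_k[Y_{k+1}a_{k+1}]\le Y_k\,\mathbb E_k[a_{k+1}]$. Hence
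$$\mathbb E[Y\pi_k]=\mathbb E[Y_k\pi_k]\le\mathbb E[Y_ka_k]-\mathbb E[Y_{k+1}a_{k+1}].$$
Summing over $k$ yields $\mathbb E[YT]\le\alpha\,\mathbb E[Y]$.

The function $t\mapsto(1+\gamma t/n)^{-n}$ is convex and decreasing. Applying Jensen's inequality to (13), under the probability measure with density $Y/\mathbb E[Y]$, proves (5).

**Step 3: sharpness.** Fix $0<\varepsilon<\gamma/(2n)$. Let $R_1,\dots,R_n$ be independent. Each equals $\gamma/(n\varepsilon)$, a *spike*, with probability $\varepsilon$, and equals $1$ otherwise. Let $U$ be independent of them and uniform on $[1-\varepsilon,1]$.

Put $W_k=R_1\cdots R_k$, $D=UW_n$ and $P(x)=x$. Assumption 2 holds with $g=\exp$, $\xi_k=\log R_k$ for $k<n$, and $\xi_n=\log(UR_n)$. Note that $\xi_n$ determines $R_n$.

Let $j_k$ be the number of steps at date $k$ since the latest spike, or since date $0$ if there has been none. Define $M_k=W_k(1-\gamma j_k/n)$. For $k<n$,
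$$\mathbb E_k[M_{k+1}]=W_k\Big[\frac\gamma n+(1-\varepsilon)\Big(1-\frac{\gamma(j_k+1)}n\Big)\Big]\le M_k.$$
We have $M_n\ge\theta W_n$. Also $M_k=W_n$ at the last spike, or at date $0$ if there is none. Since $Y\le W_n$, the process $M$ is a cover, and so $p_0\le M_0=1$. On the other hand,
$$\mathbb E[Y]=(1-\varepsilon/2)(1-\varepsilon+\gamma/n)^n\longrightarrow(1+\gamma/n)^n\quad\text{as }\varepsilon\to0.$$

**Step 4: the bill.** Let $\gamma=1$. By (8) and (9), $\mathbb E[p_n;Y>m]$ is the least initial value of a cover of $Y\mathbf 1\{Y>m\}$. The function $g\mathbf 1\{g>m\}$ again satisfies Assumption 2(ii). So (4) and (5) give
$$\mathbb E[p_n;Y>m]\ge(1+1/n)^{-n}\,\mathbb E[Y;Y>m],$$
which is trivial if the right side is zero. Integrating as in (10) completes the proof. ∎

### Proof of Proposition 3

The lower bound follows from (5).

By homogeneity of (4), $\lambda_k(w)=e^w\lambda_k(0)$. Hence $L_k=\ell_kY_k$ for constants $\ell_k$, with $\ell_n=1$ and $\ell_0=p_0/\mathbb E[Y]$. These constants are positive by Theorem 2. Dividing the equality in (12) by $L_k$ gives
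$$\ell_{k+1}/\ell_k=1+\gamma\rho_k,\qquad\rho_k:=\mathbb E[Y/L_k;B_k]\le\mathbb P(B_k).$$
On $B_k$,
$$(1+\gamma\rho_k)\frac{Y_{k+1}}{Y_k}=\frac{L_{k+1}}{L_k}\le\frac Y{L_k}\le1.\tag{14}$$

Let $N$ be the event in the hypothesis, so $\mathbb P(N)\le\delta$. If $\gamma\rho_k>\delta$, then (14) gives $B_k\subseteq N$. This forces $\rho_k\le\delta$, a contradiction. Thus $\gamma\rho_k\le\delta$ for every $k$.

By (14), $Y/L_k\ge(1+\delta)^{-1}$ on $B_k\setminus N$. Since $Y>0$, the events $B_k$ partition $A_0$. Hence $\sum_k\rho_k\ge(\alpha-\delta)^+/(1+\delta)$. Using $\log(1+t)\ge t/(1+\delta)$ for $t\in[0,\delta]$, we conclude that
$$-\log\ell_0=\sum_{k<n}\log(1+\gamma\rho_k)\ge\frac{\gamma(\alpha-\delta)^+}{(1+\delta)^2}\ge\gamma(\alpha-3\delta).\qquad∎$$

### Proof of Corollary 1

For $n=1$, the inequality $p_0\le\mathbb E[Y]$ gives
$$p_0=\mathbb E[Y]-\gamma\,\mathbb E[Y;Y\le p_0]\ge\big(1-\gamma\Phi(-\sigma/2)\big)\,\mathbb E[Y].$$

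For any $n$, (5) gives $p_0\ge e^{-\gamma\alpha}\mathbb E[Y]$. Hence
$$\alpha\ge\mathbb P(Y\le p_0)\ge\Phi(\sigma/2-\gamma\alpha/\sigma).$$
The right side is decreasing in $\alpha$, so $\alpha\ge\alpha_\sigma$.

Each $\log(Y_k/Y_{k-1})$ is Gaussian with mean $-\sigma^2/(2n)$ and variance $\sigma^2/n$. By a union bound, the hypothesis of Proposition 3 holds for any fixed $\delta>0$ once $n$ is large. Letting $n\to\infty$ and then $\delta\to0$ gives the second bound. Finally, $\alpha_\sigma\ge\Phi(\sigma/2-\gamma/\sigma)\to1$ as $\sigma\to\infty$. ∎

### Proof of Proposition 4

**The bound.** Let $s_j=1+\gamma+\dots+\gamma^j$ and $s_{-1}=0$. Then $s_j=\gamma^j+s_{j-1}=1+\gamma s_{j-1}$. We show by backward induction that
$$Y_k\le\gamma^{\,n-k}\bar p_k+s_{n-k-1}\,p_k.\tag{15}$$
For $k=n$, this holds because $p$ is a cover. Suppose it holds for some $k\ge1$, and put $j=n-k$.

If $p_k\ge\bar p_{k-1}$, then (15) gives $Y_k\le s_jp_k$. Otherwise $\bar p_k=\bar p_{k-1}$. In that case we combine (15) with $\theta Y_k\le p_k$ to get
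$$Y_k=\gamma Y_k+\theta Y_k\le\gamma^{j+1}\bar p_{k-1}+s_jp_k.$$
This last bound holds in both cases. Applying $\mathbb E_{k-1}$ gives (15) at $k-1$. At $k=0$, (15) reads $\mathbb E[Y]\le s_np_0$.

**Sharpness.** Fix $0<\varepsilon\le\min\{\gamma,1/4\}$. Let $\eta_1,\dots,\eta_n$ be independent Bernoulli variables with mean $\varepsilon$, where $\eta_k$ is revealed at date $k$. Let $U$ be independent of them, uniform on $[0,1]$, and revealed at date $n$. Define
$$D=\tfrac12+\sum_{k=1}^n\varepsilon^k\eta_k+\varepsilon^{n+1}U,\qquad d_j=\tfrac12+\sum_{k=1}^j\varepsilon^k,\qquad y_j=(\gamma/\varepsilon)^j,$$
$$P(x)=\max_{0\le i\le n}\ y_i\Big(1+\frac{2(x-d_i)}{\varepsilon^i}\Big).$$
Demand has independent additive revisions. The curve $P$ is convex and strictly increasing, with $P(0)=0$. Assumption 1 holds because of $U$.

Let $J$ be the number of leading ones in $(\eta_1,\dots,\eta_n)$. For $i>J$, we have $d_i-D\ge\varepsilon^{J+1}(1-2\varepsilon)\ge\varepsilon^i/2$, so the $i$-th term of $P(D)$ is nonpositive. For $i\le J$, we have $0\le D-d_i\le2\varepsilon^{i+1}$. Therefore
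$$y_J\le Y\le(1+4\varepsilon)\,y_J.$$

Set $M_k=y_k$ on $\{J\ge k\}$ and $M_k=\theta y_J$ on $\{J<k\}$. This is a supermartingale, because $\varepsilon y_{k+1}+(1-\varepsilon)\theta y_k\le y_k$. The process $(1+4\varepsilon)M$ is a cover of $Y$, so $p_0\le1+4\varepsilon$. Since $\mathbb P(J=j)\ge(1-\varepsilon)\varepsilon^j$, we also have $\mathbb E[Y]\ge(1-\varepsilon)s_n$. Letting $\varepsilon\to0$ proves sharpness for independent revisions.

For linear supply, keep the same filtration, take $P(x)=x$, and let demand equal the variable $Y$ just constructed. The equilibrium prices are unchanged. ∎

### Proof of Proposition 5

**Lower bound.** Fix $y\ge0$ and let $H=\{\bar p_n\ge y\}$. Since $p$ is a cover, $H\supseteq\{Y\ge y\}$ and $p_n-\theta Y\ge0$. Doob's inequality gives $\mathbb E[p_n;H]\ge y\,\mathbb P(H)$. Thus
$$p_0-\theta\,\mathbb E[Y]\ \ge\ \mathbb E[p_n-\theta Y;H]\ \ge\ \mathbb E[y-\theta Y;H]\ \ge\ \mathbb E[y-\theta Y;Y\ge y].$$
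The last step holds because $y-\theta Y\ge0$ on $\{Y<y\}$.

**Upper bound.** Put $t_k=k\bar y/n$. For $k<n$, let $\mathcal F_k$ be generated by the events $\{Y\ge t_j\}$, $j\le k$, and let $\mathcal F_n=\sigma(Y)$. Assumption 1 holds because $\mathcal F_{n-1}$ is finite and $Y$ is atomless.

Let $K=p_*-\theta\,\mathbb E[Y]$. Taking $y>\bar y$ in the definition of $p_*$ shows that $K\ge0$. Define $M_n=\theta Y$ and
$$M_k=\theta Y_k+K\,\frac{\mathbf 1\{Y\ge t_k\}}{\mathbb P(Y\ge t_k)}+\frac{\bar y}n\qquad(k<n).$$
This is a supermartingale with $M_0=p_*+\bar y/n$.

The event $\{Y\ge t_k\}$ is an atom of $\mathcal F_k$. On it, the definition of $K$ gives $K/\mathbb P(Y\ge t_k)\ge t_k-\theta Y_k$, so $M_k\ge t_{k+1}$. For the largest $k<n$ with $Y\ge t_k$, we obtain $M_k\ge Y$. Hence $M$ is a cover, and (4) completes the proof. ∎
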